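# The Worst-Case Price of Fixing the Weights in the Gaussian CISPRT Algorithm for Distributed Sequential Detection

Claude

*Autonomous unpublished manuscript*

## Abstract

In the Consensus-Innovation Sequential Probability Ratio Test (CISPRT), each of $N$ sensors averages log-likelihood ratios with its neighbors through a stochastic weight matrix. Liu and Mei select this matrix from the graph alone. We determine how well any such selection can perform for Gaussian mean-shift data, over all signal strengths and all error levels $\epsilon\le 1/(10N)$. The benchmark is the best matrix of the same class for the given signal strength and error level, with constant thresholds optimized in both cases.

For symmetric weights, some graphs force every matrix to lose a factor of order $N^{1/7}$ in expected sample size, and every connected graph has a matrix that loses no more. With a list of $q$ symmetric matrices, the sharp order is $N^{1/(7q)}$. For general stochastic weights and one matrix, it is $N^{1/3}$ up to a factor $(\log N)^{2/3}$. A time-varying sequence of weights, chosen from the graph alone, matches the best fixed matrix within an absolute constant.

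**Keywords:** CISPRT, consensus weights, lower bounds, network connectivity, sequential detection.

## I. Introduction

A sensor network without a fusion center must pool its evidence through exchanges between neighbors. The CISPRT of Sahu and Kar [2] does so with one number per sensor. At each step this number is updated by a weighted local average and compared with two thresholds, as in Wald's test [3]. The designer chooses the thresholds and the weights.

Liu and Mei [1] sharpened the analysis of [2] and found the exact limiting efficiency of the test under their thresholds. The limit depends on the weights only through their second largest eigenvalue modulus $r$. This led them to the constant edge weight that minimizes $r$, found by Xiao and Boyd [8]. That design needs neither the signal strength nor the error level.

Later comparisons of weights must allow for better thresholds. Li and Wang [4] showed that, on a fixed network and under regularity conditions, the test can come within an additive constant of the centralized one as the errors vanish. For fixed sample sizes, the remaining asymptotic gap is studied in [5]–[7]. Alternatives to minimizing $r$ are known for noisy averaging [9] and decentralized optimization [10]. Closest to this article, Vogels, Hendrikx and Jaggi [11] introduced an effective number of neighbors that depends on a time scale, and observed that the best topology changes with that scale. These works leave open whether, on a given graph, some matrix is nearly optimal at all scales.

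The aim of this article is to settle that question for the Gaussian CISPRT. In the worst case no such matrix exists, so the design of [1] cannot be made uniformly near-optimal by replacing $r$ with any other criterion.

There are two main contributions, both for error levels at most $1/(10N)$. First, we construct networks on which a short test needs light weights on certain links and a long test needs heavy ones. The conflict costs every symmetric matrix a factor of order $N^{1/7}$. Second, we prove that no network is worse, by mixing a bounded number of matrices in unequal proportions. We also treat lists of matrices, nonsymmetric weights and time-varying weights. Serving many objectives with a short list of solutions is the portfolio viewpoint of [12].

Section II gives the model and some tools, and Section III states the results. Section IV presents the examples, including the main lower bound. Section V contains the remaining proofs, and Section VI concludes.

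## II. Preliminaries and Background

Throughout, $c$ and $C$ are positive absolute constants that may change from line to line.

### A. Distributed Sequential Detection and the CISPRT

Let $G$ be a connected simple graph on $N\ge2$ sensors. The observations are independent over sensors and time, with law $N(-\mu,\sigma^2)$ under $H_0$ and $N(\mu,\sigma^2)$ under $H_1$. Put $m=2\mu^2/\sigma^2$. The local log-likelihood ratios $\eta_i(t)$ have variance $2m$, and mean $-m$ under $H_0$ and $m$ under $H_1$.

Let $\mathcal A$ be the set of nonnegative matrices with row sums one and $w_{ij}=0$ for distinct nonadjacent $i,j$. Let $\mathcal S$ consist of its symmetric members. Both sets are compact and convex. The CISPRT computes

$$S(t)=W\big(S(t-1)+\eta(t)\big),\qquad S(0)=0. \tag{1}$$

Sensor $i$ decides at $T_i=\inf\{t\ge1:S_i(t)\notin[\gamma_i^l,\gamma_i^h]\}$, where $\gamma_i^l<0<\gamma_i^h$. It accepts $H_1$ on an upper exit and $H_0$ on a lower exit. As in [1], [2], recursion (1) continues after a sensor has decided. A *schedule* replaces $W$ in (1) by a deterministic sequence $W(t)\in\mathcal A$.

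Following the criterion of [1], define

$$\mathcal T(W;m,\epsilon)=\max_i\ \inf\ \mathbf E_1T_i,$$

where the infimum is over thresholds that make both error probabilities of sensor $i$ at most $\epsilon$. Wald's inequality [3] gives

$$\mathcal T(W;m,\epsilon)\ge\mathcal M(\epsilon):=\frac{1-2\epsilon}{Nm}\log\frac{1-\epsilon}{\epsilon}. \tag{2}$$

### B. The Price of Fixing the Weights

For $\mathcal C\in\{\mathcal S,\mathcal A\}$, put $\mathcal T^*_{\mathcal C}(m,\epsilon)=\inf_{W\in\mathcal C}\mathcal T(W;m,\epsilon)$. The price of committing to $q$ matrices is

$$\Pi_q(G,\mathcal C)=\inf_{W_1,\dots,W_q\in\mathcal C}\ \ \sup_{m>0,\ 0<\epsilon\le 1/(10N)}\ \frac{\min_j\mathcal T(W_j;m,\epsilon)}{\mathcal T^*_{\mathcal C}(m,\epsilon)}.$$

Only the list of matrices is fixed in advance. The thresholds may depend on $m$, $\epsilon$, $W$ and $i$. The range of $\epsilon$ ensures that all sensors decide correctly with probability at least $0.9$.

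### C. Variances and Spectral Tools

For a matrix or schedule, write $\operatorname{Var}S_i(t)=2m\,v_i(t)$. Thus

$$v_i(t)=\sum_{s=1}^t\|e_i^TW(t)\cdots W(s)\|^2,\qquad V_W(t):=\max_i v_i(t)\in[t/N,\,t].$$

Let $Z(t)=S(t)-\mathbf ES(t)$. For integers $0\le a<b$,

$$Z(b)=W(b)\cdots W(a+1)Z(a)+Z^{(a,b]}, \tag{3}$$

where $Z^{(a,b]}$ is the contribution of the observations in $(a,b]$. It is independent of $Z(a)$, and its coordinates have variance at most $2m(b-a)$. Each coordinate of the first term is a convex combination of the $Z_j(a)$. Hence, for a fixed matrix,

$$v_i(t)\le v_i(s)+V_W(t-s)\qquad(1\le s<t). \tag{4}$$

If all entries of $W$ are at most $1/k$, the same holds for its powers, and then $V_W(t)\le t/k$.

For $x>0$, define

$$n_W(x)=\min\{n\in[1,\infty):\ xV_W(t)\le n(n+t)\text{ for all integers }t\ge1\},$$

and $n^*_{\mathcal C}(x)=\inf_{W\in\mathcal C}n_W(x)$. The definition gives, for $A\ge1$,

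$$\max\Big\{1,\frac xN,\sqrt{xV_W(1)/2}\Big\}\le n_W(x)\le\max\{1,x\},\qquad n_W(Ax)\le A\,n_W(x). \tag{5}$$

Let $\mathbf L$ be the Laplacian of $G$. Its nonzero eigenvalues lie in $[N^{-2},N]$; see [17]. So $W=I-\mathbf L/N\in\mathcal S$ has $V_W(t)\le t/N+N^3$. For both classes it follows that

$$n^*_{\mathcal C}(x)=x/N\qquad(x\ge N^5). \tag{6}$$

Now let $W\in\mathcal S$, and put $\mathcal E_W(f)=\sum_{i<j}w_{ij}(f_i-f_j)^2$. For real $t>0$, define a norm by

$$|u|_{W,t}^2=\langle u,(I-W+I/t)^{-1}u\rangle=\max_{f\ne0}\frac{\langle u,f\rangle^2}{\mathcal E_W(f)+\|f\|^2/t}, \tag{7}$$

and set $g_W(t)=\max_i|We_i|_{W,t}^2$. The ratio $t/g_W(t)$ is a worst-sensor analogue of the effective number of neighbors of [11]. We write $\bar f_U$ for the average of $f$ over a set $U$.

**Lemma 1.** *Let $W\in\mathcal S$.*

*(a) The function $g_W(t)$ is continuous in $(W,t)$ and lies in $[t/N,t]$. Both $g_W(t)$ and $t/g_W(t)$ are nondecreasing in $t$. For $t\ge1$, $V_W(1)\le3g_W(t)$.*

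*(b) For integers $t\ge1$, $g_W(t)/3\le V_W(t)\le8g_W(t)$.*

*(c) If $n\ge n_W(x)$, then $xg_W(n)\le9n^2$. If $n,A\ge1$ and $xg_W(n)\le An^2$, then $n_W(x)\le8An$.*

*(d) Suppose that for each $i$ there is a set $U$ with $|U|\ge M$ and $((Wf)_i-\bar f_U)^2\le R\,\mathcal E_W(f)$ for all $f$. Then $g_W(t)\le R+t/M$.*

*Proof.* The number $|We_i|^2_{W,t}$ is a weighted average of $\lambda^2/(1-\lambda+1/t)$ over the eigenvalues $\lambda\in[-1,1]$ of $W$. The same average of $\lambda^2$ is $v_i(1)$. This and the choice $f=\mathbf 1$ in (7) give (a).

For (b), put $p_k=(W^k)_{ii}$ and $\beta=t/(t+1)$. Then

$$v_i(t)=\sum_{s=1}^tp_{2s},\qquad |We_i|_{W,t}^2=\sum_{k\ge2}\beta^{k-1}p_k.$$

Here $p_{2s}$ is nonincreasing, $0\le p_{2s+1}\le p_{2s}$, and $e^{-2}\le\beta^{2t}\le1/4$. The last sum is therefore at least $e^{-2}v_i(t)$. Grouping it into blocks of $2t$ terms bounds it by $2v_i(t)\sum_{j\ge0}4^{-j}\le3v_i(t)$.

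For (c), the first claim follows from $xg_W(n)\le3xV_W(\lceil n\rceil)\le9n^2$. The second follows from $xV_W(t)\le8xg_W(n)\max\{1,t/n\}\le8An(n+t)$.

For (d), apply Cauchy–Schwarz to $|(Wf)_i|\le\sqrt{R\,\mathcal E_W(f)}+\|f\|/\sqrt M$ and use (7). □

## III. Limits on Weight Design for the CISPRT

We first recall the results to be compared with ours. For symmetric $W$, let $r=\|W-\mathbf 1\mathbf 1^T/N\|$. Under the thresholds of [2], the upper limit of $\mathbf E_1T_i/\mathcal M(\epsilon)$ as $\epsilon\to0$ is at most $\frac{10}7(Nr^2+1)$. Under those of [1, Theorem 2], the limit equals $Nr^2+1$. Among matrices $I-\delta\mathbf L$, [1, Corollary 2] accordingly selects

$$\delta_{opt}=2/(\lambda_2(\mathbf L)+\lambda_N(\mathbf L)). \tag{8}$$

Our main theorem gives the best guarantee available to any symmetric design that uses only the graph. The maxima below range over connected graphs on $N$ vertices.

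**Theorem 1.** *For all $N\ge2$ and $q\ge1$,*

$$c\,N^{1/(7q)}\le\max_G\Pi_q(G,\mathcal S)\le C\,N^{1/(7q)}.$$

The constants do not depend on $q$. Thus order $\log N$ symmetric matrices suffice for a bounded price on every graph, and some graphs require that many.

Dropping symmetry gives more freedom to both the design and the benchmark. The worst-case price then increases.

**Theorem 2.** *For all $N\ge2$,*

$$c\,N^{1/3}\le\max_G\Pi_1(G,\mathcal A)\le C\,N^{1/3}(\log N)^{2/3}.$$

The polynomial price disappears if the weights may change with time.

**Theorem 3.** *For each connected $G$ and each $\mathcal C\in\{\mathcal S,\mathcal A\}$, there is a schedule in $\mathcal C$ such that*

$$\mathcal T(W(\cdot);m,\epsilon)\le C\,\mathcal T^*_{\mathcal C}(m,\epsilon)\qquad\text{for all }m>0,\ 0<\epsilon\le1/(10N).$$

The following proposition, proved in Section V-C, reduces all three theorems to questions about variances.

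**Proposition 1.** *Let $0<\epsilon\le1/20$, and put $L=\log(1/\epsilon)$, $x=L/m$ and $\kappa=1+(\log N)/L$.*

*(i) Every matrix or schedule satisfies $\mathcal T(W;m,\epsilon)\le C\kappa\,n_W(x)$.*

*(ii) If $x\le N^5$, every fixed $W\in\mathcal A$ satisfies $\mathcal T(W;m,\epsilon)\ge c\,n_W(x)/\kappa$.*

*(iii) For all $x$ and both classes, $\mathcal T^*_{\mathcal C}(m,\epsilon)\ge c\,n^*_{\mathcal C}(x)/\kappa$.*

For $\epsilon\le1/(10N)$ we have $\kappa\le2$. To bound the price from above, it therefore suffices to bound $n_W(x)/n^*_{\mathcal C}(x)$ for all $x$. To bound it from below, it suffices to show that this ratio is large for some $x\le N^5$.

*Proof of Theorem 3.* The function $V^*(t)=\min_{W\in\mathcal C}V_W(t)$ is nondecreasing and unbounded. For $j\ge0$, let $t_j$ be the largest integer with $V^*(t_j)\le2^jV^*(1)$, and put $t_{-1}=0$. During $(t_{j-1},t_j]$, use a matrix that attains $V^*(t_j)$.

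By (3), this phase adds at most $2^jV^*(1)$ to the largest normalized variance. For $t$ in this phase,

$$V_{W(\cdot)}(t)\le2^{j+1}V^*(1)\le4V^*(t).$$

By (5), $n_{W(\cdot)}(x)\le4n^*_{\mathcal C}(x)$ for every $x$. □

*Remark 1.* The lower bounds use only finitely many values of $x$, all at least $\log(10N)$. They remain valid if $m=1$ and only $\epsilon$ varies, or if $\epsilon$ is fixed and only $m$ varies. If the error range is enlarged to $\epsilon\le1/20$, Proposition 1 shows that the upper bounds lose at most a factor $C\log^2N$.

*Remark 2.* Requiring positive weights on all edges and on the diagonal changes only the constants. Given $W$, choose $t_0$ with $V_W(t_0)/t_0\le2\inf_tV_W(t)/t$. Mixing in a small enough proportion of $I-\mathbf L/N$ gives a matrix $W'$ with such positive weights and $V_{W'}(t)\le2V_W(t)$ for $t\le t_0$. By (4), $V_{W'}(t)\le8V_W(t)$ for all $t$.

## IV. Examples

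### A. Minimizing $r$ Can Cost a Factor $\sqrt N$

Take $G=K_{p,p}$ with $N=2p\ge4$. Its distinct Laplacian eigenvalues are $0,p,2p$. Rule (8) gives $r=1/3$ and $w_{ii}=1/3$, so (5) gives $n_W(p)\ge\sqrt{p/18}$.

The choice $\delta=1/(p+1)$ gives $r=(p-1)/(p+1)$, which tends to one. Yet all its entries are at most $1/p$, so $n_W(x)\le\max\{1,2x/N\}$. By (5), this is optimal within a factor two for every $x$.

Rule (8) therefore loses a factor at least $c\sqrt N$ at $x=p$, even within its own family. This is consistent with [1], whose comparison uses the particular thresholds of that paper.

### B. Networks of Cliques: The Lower Bound in Theorem 1

The exponent comes from the following balance. Join $\rho$ cliques of size $k$ by single links of weight $w$. A short test needs only one clique's data, and the noise entering through a link slows it by a factor of about $w\sqrt k$. A long test benefits from all the cliques, and weak links slow it by about $\min\{\rho,w^{-1/2}\}$. Equating these losses with $\rho$ gives $k=\rho^6$ and $N=\rho^7$. The next lemma makes the conflict precise for arbitrary symmetric weights.

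**Lemma 2.** *Let $|U|>b$. Suppose at most $b$ vertices of $U$ have neighbors outside $U$, and each has at most $b$ such neighbors. If $W\in\mathcal S$, $n\ge n_W(x)$ and $n'\ge n_W(x')$, then*

$$1\le\frac{9n'^2}{x'}\left(n\sqrt{\frac{2b^3}{x}}+\frac{|U|}{n'}\right). \tag{9}$$

*Proof.* By Cauchy–Schwarz in each boundary row and (5),

$$\mathcal E_W(\mathbf 1_U)\le b\sqrt{bV_W(1)}\le n\sqrt{2b^3/x}.$$

Some $i\in U$ has no outside neighbor, so $\langle We_i,\mathbf 1_U\rangle=1$. Taking $f=\mathbf 1_U$ in (7) gives $1\le g_W(n')(\mathcal E_W(\mathbf 1_U)+|U|/n')$. Now apply Lemma 1(c). □

**Comparison matrices.** Consider a graph made of disjoint cliques joined by bridges. A *bridge of width $b$* is a complete bipartite graph between two $b$-element sets $P,P'$ in different cliques. These sets are its *ports*, and all ports are disjoint.

Declare some bridges *open*. Put $a_u=1/2$ if $u$ lies in a port of an open bridge, and $a_u=1$ otherwise. For $u,v$ in the same clique $Q$, including $u=v$, set $w_{uv}=a_ua_v/\sum_{z\in Q}a_z$. Give weight $1/(2b)$ to each edge of an open bridge of width $b$, and zero to the other bridges. The resulting matrix belongs to $\mathcal S$.

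With $f_Q=\sum_{u\in Q}a_uf_u/\sum_{u\in Q}a_u$, its energy is

$$\mathcal E(f)=\sum_Q\sum_{u\in Q}a_u(f_u-f_Q)^2+\sum_{\text{open bridges}}\frac1{2b}\sum_{u\in P,\,v\in P'}(f_u-f_v)^2. \tag{10}$$

Jensen's inequality gives, for nonempty $X\subseteq Q$ and for each open bridge,

$$|\bar f_X-f_Q|\le\sqrt{2\mathcal E(f)/|X|},\qquad|\bar f_P-\bar f_{P'}|\le\sqrt{2\mathcal E(f)/b}. \tag{11}$$

So $f_Q$ changes by at most $3\sqrt{2\mathcal E(f)/b}$ across an open bridge. For $u\in Q$, the value $(Wf)_u$ is $(f_Q+\bar f_{P'})/2$ if $u$ lies in an open port facing $P'$, and is $f_Q$ otherwise.

**The graph.** Let $\rho=\lfloor N^{1/(7q)}\rfloor$. Since $\Pi_q\ge1$, we may assume $\rho\ge2$. Put $k=\lfloor N/\rho^q\rfloor\ge\rho^{6q}$, and for $0\le j\le q$ set

$$b_j=\rho^{6(q-j)},\qquad M_j=k\rho^j,\qquad n_j=M_j/b_j,\qquad x_j=M_j^2/b_j.$$

Then $n_j\ge1$, $k\le x_j\le N^2$ and $n_j^2/x_j=1/b_j$.

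Partition the sensors into an ordered list of $\rho^q$ cliques, each of size $k$ or $k+1$. Cut the list into consecutive blocks of $\rho^j$ cliques, called *level-$j$ clusters*. The first clique of a cluster is its *head*.

For $1\le j\le q$, each level-$j$ cluster has $\rho$ subclusters of level $j-1$. Join the head of the first to the head of each of the others by a *level-$j$ bridge* of width $b_j$. A clique needs at most $(\rho-1)\sum_{j=1}^qb_j<k$ port vertices, so the ports can be disjoint. The graph is connected.

**Each scale has a good matrix.** Fix $j$ and open the bridges of level at most $j$. Every clique of a level-$j$ cluster $U$ reaches the head through at most one bridge of each level. Also $\sum_{l\le j}b_l^{-1/2}\le\frac87b_j^{-1/2}$ and $k\ge b_j$. Thus (11) gives

$$((Wf)_u-\bar f_U)^2\le C\mathcal E(f)/b_j\qquad(u\in U).$$

As $|U|\ge M_j$, Lemma 1(d) gives $g_W(n_j)\le C/b_j$. By Lemma 1(c),

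$$n^*_{\mathcal S}(x_j)\le Cn_j\qquad(0\le j\le q). \tag{12}$$

**No matrix serves two scales.** Let $\zeta=1/20$. Say that $W\in\mathcal S$ *serves* $j$ if $n_W(x_j)\le\zeta\rho n_j$. Suppose $W$ serves both $l$ and $j$, with $l<j$.

Take a level-$(j-1)$ cluster $U$ that is not first in its level-$j$ cluster. Its only connection to the outside is one bridge of width $b_j$, and $b_j<|U|\le2M_j/\rho$. Apply Lemma 2 with $b=b_j$, $(x,n)=(x_l,\zeta\rho n_l)$ and $(x',n')=(x_j,\zeta\rho n_j)$. Since $b_l\ge\rho^6b_j$, we obtain

$$1\le\frac{9\zeta^2\rho^2}{b_j}\left(\frac{\sqrt2\,\zeta b_j}{\rho^2}+\frac{2b_j}{\zeta\rho^2}\right)=9\sqrt2\,\zeta^3+18\zeta<1,$$

a contradiction.

Any $q$ matrices therefore leave one of the $q+1$ scales unserved. By (12) and Proposition 1, $\Pi_q(G,\mathcal S)\ge c\rho$. This proves the lower bound in Theorem 1. □

### C. Sensors in the Plane

The simulations of [1] connect sensors that lie within a fixed distance in the plane. For suitably placed sensors, the exponent $1/7$ persists under this connection rule.

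**Corollary 1.** *For infinitely many $N$, there is such a geometric graph with $\Pi_1(G,\mathcal S)\ge c\,(N/\log^2N)^{1/7}$.*

*Proof.* For $p\ge2$, put $\rho=p^2$, $\lambda=\log\rho$, $k=\lceil\rho^6\lambda^2\rceil$ and $N=k\rho$. Take a $p\times p$ square grid with spacing $1.9$. Place $k-4$ sensors within $0.01$ of each grid point, and four more at distance $0.49$ along the axes. Connect sensors at distance less than one. The result is a grid of cliques joined by bridges of width one.

Closing all bridges gives $n^*_{\mathcal S}(k)=1$. Now open them all. By (10), the sum of $(f_Q-f_{Q'})^2$ over adjacent cliques is at most $6\mathcal E(f)$. Effective resistances in the $p\times p$ grid are at most $C\log p$ [13, Ch. 2]. Hence $(f_Q-f_{Q'})^2\le C\lambda\,\mathcal E(f)$ for all $Q,Q'$. By (11) and Lemma 1, $g_W(t)\le C\lambda+t/N$, and so $n^*_{\mathcal S}(N^2\lambda)\le CN\lambda$.

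Suppose some $W\in\mathcal S$ had both $n_W(k)\le\zeta\rho$ and $n_W(N^2\lambda)\le\zeta\rho N\lambda$. Lemma 2, with $U$ a clique and $b=4$, would give $1\le9\sqrt{128}\,\zeta^3+9\zeta<1$. Thus $\Pi_1(G,\mathcal S)\ge c\rho$. □

## V. Proofs of the Remaining Results

### A. The Upper Bound in Theorem 1

The idea is to start from the best matrix for short tests and add a small proportion $\phi$ of matrices suited to long tests. Their dilution costs a factor of order $1/\phi$ in variance, while the noise they add is only of order $\phi^2$.

**Lemma 3.** *Let $W_0,\dots,W_K\in\mathcal S$ and $0<\phi\le1/2$. Put $\bar W=K^{-1}\sum_{j=1}^KW_j$ and $W=(1-\phi)W_0+\phi\bar W$. For every $1\le l\le K$ and $t>0$,*

$$g_W(t)\le\frac{2K}{\phi}\Big(2V_{W_0}(1)+g_{W_l}(\phi t/K)\Big)+16\phi^2\max_{1\le j\le K}V_{W_j}(1).$$

*Proof.* For any $W'\in\mathcal S$, any $t>0$ and any probability vector $u$,

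$$|u|^2_{W',t}\le2\|u\|^2+|W'u|^2_{W',t}\le2\|u\|^2+g_{W'}(t). \tag{13}$$

The first step uses $(1-\lambda^2)/(1-\lambda+1/t)\le2$, and the second uses convexity.

The triangle inequality and (13), applied to $u=\bar We_i$, give

$$\sqrt{g_W(t)}\le(1-\phi)\max_i|W_0e_i|_{W,t}+\phi\sqrt{2V_{\bar W}(1)}+\phi\sqrt{g_W(t)}.$$

Move the last term to the left, divide by $1-\phi$, and square:

$$g_W(t)\le2\max_i|W_0e_i|^2_{W,t}+16\phi^2V_{\bar W}(1).$$

By convexity, $V_{\bar W}(1)\le\max_{j\ge1}V_{W_j}(1)$. With $\theta=\phi/K$ we have $\mathcal E_W\ge\theta\mathcal E_{W_l}$, so (7) gives $|u|^2_{W,t}\le\theta^{-1}|u|^2_{W_l,\theta t}$. Finally, apply (13) to $W_l$ with $u=W_0e_i$. □

Put $\rho=2N^{1/(7q)}$. Let $g^*(t)=\min_{W\in\mathcal S}g_W(t)$, attained by $W^{(t)}$, and let $M(t)=t/g^*(t)$. By Lemma 1(a), both functions are continuous and nondecreasing. For $t\ge1$, set

$$\Psi(t)=M(t)\min\{1,g^*(t)\}=\min\{M(t),t\}\in[1,N].$$

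The nonempty sets among $\{t\ge1:\rho^{7(j-1)}\le\Psi(t)\le\rho^{7j}\}$, $1\le j\le q$, are closed intervals covering $[1,\infty)$. Fix one such interval $J$, with left endpoint $a$. We construct one matrix $W$ satisfying

$$g_W(\rho n)\le160\rho^2g^*(n)\qquad\text{for all }n\in J. \tag{14}$$

*Case 1: $M\le\rho M(a)$ throughout $J$.* Take $W=W^{(a)}$. By Lemma 1(a),

$$g_W(\rho n)\le\rho n/M(a)\le\rho^2n/M(n)=\rho^2g^*(n).$$

*Case 2: $M(t_0)>\rho M(a)$ for some $t_0\in J$.* On $J$, the product $\Psi$ grows by a factor at most $\rho^7$. Hence $\min\{1,g^*(t)\}\le\rho^6g^*(a)$ for $t\ge t_0$ in $J$, and by monotonicity throughout $J$. Lemma 1(a) gives

$$V_{W^{(t)}}(1)\le\min\{1,3g^*(t)\}\le3\rho^6g^*(a)\qquad(t\in J). \tag{15}$$

For $l=0,1,\dots$, let $s_l$ be the least $t\in J$ with $M(t)\ge\rho^lM(a)$, whenever one exists. Since $M\le\rho^7M(a)$ on $J$, there are $K\le8$ such points. Form $W$ as in Lemma 3, using the base $W_0=W^{(a)}$, the $K$ matrices $W^{(s_l)}$, and $\phi=\rho^{-2}$.

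For each $n\in J$, one of these points $s$ satisfies $s\le n$ and $M(n)\le\rho M(s)$. By Lemma 1(a),

$$g_{W^{(s)}}(\phi\rho n/K)\le g_{W^{(s)}}(n/\rho)\le\max\Big\{g^*(s),\frac{n}{\rho M(s)}\Big\}\le g^*(n).$$

Lemma 3 and (15) now yield

$$g_W(\rho n)\le16\rho^2\big(6g^*(a)+g^*(n)\big)+48\rho^2g^*(a)\le160\rho^2g^*(n).$$

This proves (14).

Given $x$, put $n=2n^*_{\mathcal S}(x)$. Lemma 1(c) gives $xg^*(n)\le9n^2$. The matrix built for an interval containing $n$ therefore satisfies $xg_W(\rho n)\le1440(\rho n)^2$. By Lemma 1(c) again, $n_W(x)\le C\rho\,n^*_{\mathcal S}(x)$. At most $q$ matrices were built, so Theorem 1 follows. □

### B. Proof of Theorem 2

**Lower bound.** We may assume $N\ge64$. Take $G=K_{k,N-k}$ with $k=\lceil N^{2/3}\rceil\le N/2$, and call the side of size $k$ the core. The simple random walk matrix has entries at most $1/k$, so $n^*_{\mathcal A}(k)=1$.

Let $W\in\mathcal A$. If some sensor outside the core has $w_{ii}\ge1/2$, then $n_W(k)\ge\sqrt{k/8}$ by (5).

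Otherwise every such sensor gives weight at least $1/2$ to the core. For any probability row vector $\nu$, the core masses of $\nu$ and $\nu W$ then sum to at least $1/2$. So $\|\nu\|^2+\|\nu W\|^2\ge1/(8k)$, and $V_W(2t)\ge t/(8k)$. Hence $n_W(x)\ge x/(16k)$. By (6), the ratio at $x=N^5$ is at least $N/(16k)$.

In either case the loss is at least $cN^{1/3}$.

**Upper bound.** Let $d$ be the minimum degree, $\Lambda=2+\log N$ and $k=\lceil(N/\Lambda)^{2/3}\rceil$. Every matrix in $\mathcal A$ has $V(1)\ge1/(d+1)$, so

$$n^*_{\mathcal A}(x)\ge\max\{1,\ x/N,\ \sqrt{x/(4d)}\}.$$

It suffices to construct $W\in\mathcal A$ with

$$V_W(t)\le C\big(k\Lambda^2/d+t/k\big). \tag{16}$$

Indeed, (16) gives $n_W(x)\le C(1+\Lambda\sqrt{xk/d}+x/k)$. The ratio is then at most $C(\Lambda\sqrt k+N/k)\le CN^{1/3}\Lambda^{2/3}$.

If $d\ge k$, the simple random walk satisfies (16). So assume $d<k$.

*Step 1: growing a tree.* From any root, we grow a tree in rounds, with each tree vertex acquiring at most one new child per round. This is the telephone broadcast model; see [14]. We claim that at least $k$ vertices can be reached within $b=Ck\Lambda/d$ rounds.

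The growth proceeds in stages. In the first round of a stage, attach new vertices along a maximal matching between the tree and its complement. End the stage if the matching has at least $d/4$ edges or the tree now spans $G$.

Otherwise let $O$ be the set of vertices still outside. By maximality, every tree neighbor of a vertex of $O$ is an endpoint of the matching. Each vertex of $O$ therefore has more than $d/2$ neighbors in $O$. Attach one vertex of $O$, which is possible by connectivity. While the number $s$ of attached vertices of $O$ is less than $d/4$, each can acquire a distinct new child in $O$, because $2s<d/2$. So $s$ doubles in every round until it reaches $d/4$, which ends the stage.

Every stage takes at most $2+\log_2d$ rounds. Every stage except possibly the last adds at least $d/4$ vertices. This proves the claim.

*Step 2: weighting the tree.* Give the edge from a vertex to its $j$th child the symmetric weight $1/(j\Lambda)$. The weights at each vertex sum to at most one; put the remainder on the diagonal.

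A $j$th child joins at least $j$ rounds after its parent. So the reciprocal weights along any path from the root $o$ sum to at most $b\Lambda$. Cauchy–Schwarz gives $(f_u-f_o)^2\le b\Lambda\,\mathcal E(f)$. Lemma 1(b) and (d), applied to the tree, give $V(t)\le8(4b\Lambda+t/k)$.

*Step 3: covering the graph.* Grow one such tree from each vertex. Select a maximal vertex-disjoint subfamily, and use the weights of Step 2 on it. Every vertex is within distance $b$ of a selected tree, since its own tree meets one.

Let each remaining sensor put weight one on a neighbor closer to the union of the selected trees. This adds at most $b$ to the variance bound of Step 2, and (16) follows. □

### C. Proof of Proposition 1

**Part (i).** As in [1], [2], we sum Gaussian tails. To make the bound uniform for weak signals, we sum over blocks of time and use dyadic chaining within each block.

Put $n=n_W(x)$, so that $x\le Nn$. Use the thresholds $\pm Bmn$, where $B=B_0\kappa$ and $B_0$ is a large absolute constant. Let $h=2^p$ be the largest power of two not exceeding $\max\{1,n/N\}$. Then $h\ge n/(2N)$, and $h\le n^2/x$ if $p\ge1$.

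For $a=0,h,2h,\dots$, put

$$u_a=m(Bn+a),\qquad y_a=L(B+a/n)/576.$$

Call $a$ *good* if both of the following hold:

- $\max_jZ_j(a)\le u_a/2$.
- For each $1\le l\le p$, each of the $2^l$ equal subintervals $\Delta$ of $(a,a+h]$ satisfies $\max_jZ_j^\Delta\le2^{-l/4}u_a/12$.

For $a\le t<a+h$, the interval $(a,t]$ is a union of such subintervals, with at most one for each $l$. Also $\sum_{l\ge1}2^{-l/4}<6$. If $a$ is good, (3) therefore gives $Z_i(t)\le u_a$. Under $H_0$, this implies $S_i(t)\le Bmn$.

We use the bound $\mathbf P(N(0,v)>u)\le e^{-u^2/(2v)}$. Since $V_W(a)\le n(n+a)/x$, a given coordinate violates the first condition with probability at most $e^{-y_a}$. Since $\operatorname{Var}Z_j^\Delta\le2m2^{-l}n^2/x$, a given pair $(j,\Delta)$ violates the second with probability at most $\exp(-2^{l/2}y_a)$.

For large $B_0$ we have $y_a\ge1$, and the Type I error is at most

$$N\sum_a\sum_{l\ge0}2^l e^{-2^{l/2}y_a}\le CN\Big(1+\frac{576n}{Lh}\Big)e^{-LB/576}\le CN^2(\epsilon/N)^{B_0/576}\le\epsilon.$$

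The Type II error is the same by symmetry.

For $t\ge2Bn$, we have $\mathbf P_1(T_i>t)\le\mathbf P(Z_i(t)\le-mt/2)\le e^{-Lt/(32n)}$. Hence $\mathbf E_1T_i\le2Bn+1+32n/L\le C\kappa n$.

**Part (ii).** Fix thresholds that meet the error constraints at every sensor. For sensor $i$, define

$$\mathsf U_t=\Big\{\max_{0\le s\le t}S_i(s)>\gamma_i^h\Big\},\qquad\mathsf D_t=\Big\{\min_{0\le s\le t}S_i(s)<\gamma_i^l\Big\}.$$

Let $\tau=\tau_i$ be the first $t$ at which $\mathbf P_1(\mathsf U_t)\ge1/2$ or $\mathbf P_0(\mathsf D_t)\ge1/2$. It is finite, and

$$\mathbf P_1(T_i<\tau)\le\mathbf P_1(\mathsf U_{\tau-1})+\epsilon\le0.55.$$

So $\mathbf E_1T_i\ge0.45\tau_i$. If some $\tau_i>N^5$, we are done by (5). Assume that all $\tau_i\le N^5$.

By symmetry between the hypotheses, we may suppose $\mathbf P_1(\mathsf U_\tau)\ge1/2$. Increasing events of independent random variables are positively correlated (Harris's inequality; see [15]). Since the weights are nonnegative, $\mathsf U_\tau$ and $\mathsf D_{\tau-1}^c$ are increasing in the $\eta_j(s)$. Their intersection forces acceptance of $H_1$, so

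$$\epsilon\ge\mathbf P_0(\mathsf U_\tau\cap\mathsf D^c_{\tau-1})\ge\tfrac12\mathbf P_0(\mathsf U_\tau). \tag{17}$$

For $1\le s\le\tau$, write $Z_i(s)=\sigma_s\langle\omega_s,\xi\rangle$. Here $\xi$ is a standard Gaussian vector, $\|\omega_s\|=1$ and $\sigma_s^2=2mv_i(s)$. Define

$$F(\xi)=\max_{1\le s\le\tau}\Big(\langle\omega_s,\xi\rangle-\frac{\gamma_i^h-ms}{\sigma_s}\Big),\qquad y=\max_{1\le s\le\tau}\frac{2ms}{\sigma_s},\qquad z=\sqrt{2\log(2\tau)}.$$

Then $\mathbf P(F>0)\ge1/2$ and $\mathbf P_0(\mathsf U_\tau)\ge\mathbf P(F>y)$. The bound $\mathbf P(N(0,1)>z)\le\frac12e^{-z^2/2}$ shows that

$$\Omega=\{F>0\}\cap\Big\{\max_s\langle\omega_s,\xi\rangle\le z\Big\}$$

has probability at least $1/4$.

We now move points along facet normals, an idea used in Gaussian perimeter estimates [16]. Partition $\Omega$ into sets $\Omega_s$ according to the smallest index that attains $F$. Translation by $y\omega_s$ raises term $s$ by $y$ and every other term by at most $y$, so it preserves that index. The sets $\Omega_s+y\omega_s$ are therefore disjoint subsets of $\{F>y\}$.

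On $\Omega_s$, the translation multiplies the Gaussian density by at least $e^{-yz-y^2/2}$. With (17), this gives $\epsilon\ge\frac18e^{-yz-y^2/2}$. Hence

$$yz+y^2/2\ge L-\log8\ge0.3L.$$

Since $z^2\le12\log N\le12\kappa L$, it follows that $y^2\ge L/(600\kappa)$. Put $x'=x/(1200\kappa)$. We have shown that each sensor has an integer $1\le s_i\le\tau_i$ with $x'v_i(s_i)\le s_i^2$.

Let $\bar\tau=\max_i\tau_i$. We prove $x'V_W(t)\le\bar\tau(\bar\tau+t)$ by induction on $t$. If $t\le s_i$, then $x'v_i(t)\le\bar\tau^2$. If $t>s_i$, then (4) gives

$$x'v_i(t)\le\bar\tau s_i+\bar\tau(\bar\tau+t-s_i)=\bar\tau(\bar\tau+t).$$

Thus $\bar\tau\ge n_W(x')\ge n_W(x)/(1200\kappa)$, which proves (ii).

**Part (iii).** For $x\le N^5$, use (ii). For larger $x$, (2) gives $\mathcal T^*_{\mathcal C}\ge0.8\,x/N$, and (6) applies. □

## VI. Conclusions

For the Gaussian CISPRT with constant thresholds and $\epsilon\le1/(10N)$, choosing symmetric nonnegative weights from the graph alone has worst-case price of order exactly $N^{1/7}$. This is the limit on improving the design (8), whose price can be at least of order $\sqrt N$. The price becomes bounded with logarithmically many matrices or with one time-varying schedule.

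Several questions remain. Theorem 2 leaves a logarithmic gap, and we have not determined the exponent for doubly stochastic or signed weights. Our upper bounds use knowledge of the whole graph, so it would be useful to attain them by local computation. Finally, the lower bounds concern threshold tests on $S_i(t)$. A sensor that filters its past statistics before deciding may face a different trade-off.

## References

[1] K. Liu and Y. Mei, "Improved performance properties of the CISPRT algorithm for distributed sequential detection," *Signal Processing*, vol. 172, 2020.

[2] A. K. Sahu and S. Kar, "Distributed sequential detection for Gaussian shift-in-mean hypothesis testing," *IEEE Trans. Signal Process.*, vol. 64, no. 1, pp. 89–103, 2016.

[3] A. Wald, "Sequential tests of statistical hypotheses," *Ann. Math. Statist.*, vol. 16, no. 2, pp. 117–186, 1945.

[4] S. Li and X. Wang, "Fully distributed sequential hypothesis testing: Algorithms and asymptotic analyses," *IEEE Trans. Inf. Theory*, vol. 64, no. 4, pp. 2742–2758, 2018.

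[5] B. Huang and I.-H. Wang, "On the price of decentralization in decentralized detection," arXiv:2409.00728, 2024.

[6] F. Scala, M. Carpentiero, V. Matta, and A. H. Sayed, "Performance evaluation of social learning," arXiv:2606.09176, 2026.

[7] M. Carpentiero, F. Scala, V. Matta, and A. H. Sayed, "A fundamental limit in decentralized decision-making," arXiv:2609.07479, 2026.

[8] L. Xiao and S. Boyd, "Fast linear iterations for distributed averaging," *Systems & Control Letters*, vol. 53, no. 1, pp. 65–78, 2004.

[9] L. Xiao, S. Boyd, and S.-J. Kim, "Distributed average consensus with least-mean-square deviation," *J. Parallel Distrib. Comput.*, vol. 67, no. 1, pp. 33–46, 2007.

[10] S. Colla and J. M. Hendrickx, "On the optimal communication weights in distributed optimization algorithms," arXiv:2402.05705, 2024.

[11] T. Vogels, H. Hendrikx, and M. Jaggi, "Beyond spectral gap: The role of the topology in decentralized learning," in *Proc. NeurIPS*, 2022.

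[12] S. Gupta, J. Moondra, and M. Singh, "Which $L_p$ norm is the fairest? Approximations for fair facility location across all $p$," in *Proc. ACM EC*, 2023.

[13] R. Lyons and Y. Peres, *Probability on Trees and Networks*. Cambridge University Press, 2016.

[14] R. Ravi, "Rapid rumor ramification: Approximating the minimum broadcast time," in *Proc. IEEE FOCS*, 1994.

[15] J. D. Esary, F. Proschan, and D. W. Walkup, "Association of random variables, with applications," *Ann. Math. Statist.*, vol. 38, no. 5, pp. 1466–1474, 1967.

[16] F. Nazarov, "On the maximal perimeter of a convex set in $\mathbb R^n$ with respect to a Gaussian measure," in *Geometric Aspects of Functional Analysis*, Lecture Notes in Math. 1807, Springer, 2003.

[17] B. Mohar, "Eigenvalues, diameter, and mean distance in graphs," *Graphs and Combinatorics*, vol. 7, pp. 53–64, 1991.
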